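# A SHORT PROOF OF THE CORESET THEOREM FOR CLUSTERING SEGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Real-time computer vision on low-end boards via clustering motion vectors* shows that any $n$ segments have a coreset of $O(\log^2 n)$ points for weighted $k$-clustering, when the other parameters are fixed. This note proves that theorem, for the same algorithm and with the same bounds, by counting points in level sets. The analysis of one segment, originally four appendices long, takes two paragraphs and requires fewer points by a factor of order $k$. We also prove the point-compression theorem that the original argument imports. Apart from linear-time selection, the only outside result used is Hoeffding's inequality.

## 1 INTRODUCTION

### 1.1 Coresets for segments

In segment clustering, each point of each input segment pays for its distance to the best of $k$ weighted centers, and the payments are integrated. A coreset replaces these integrals by one short weighted sum that is accurate for all choices of centers.

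The main theorem of the source paper (Anonymous, Theorem 2.9) builds a coreset in two stages. It replaces each segment by an evenly spaced grid, and then compresses the grid points by a theorem of Feldman & Schulman (2012). The result also appears in Denisov et al. (2026).

### 1.2 Our approach

Two facts about the cost along a segment suffice for the first stage.

1. On at least half of the segment, the cost is within a factor $(4k+1)^r$ of its value at any given point. Here $r$ is the growth exponent of the loss.
2. The points whose cost exceeds a threshold form at most $k+1$ intervals, and a grid measures an interval to within one grid step.

Integrating over the threshold finishes the argument. Appendices B and C give the whole proof, using the same compression theorem as the source paper. So that no difficulty is left inside a citation, Appendix D proves that theorem as well, again by integrating over a threshold.

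## 2 THEORETICAL RESULTS

### 2.1 Notation and definitions

**Notations.** Fix integers $k,d\ge1$. Norms are Euclidean and $\log=\log_2$. Collections of data points are multisets, so sizes, sums and unions count repetitions. A *weighted set* $(P,\omega)$ is a finite collection of points with non-negative weights. Repeated points in it may be merged by adding their weights.

**Definition 2.1 (global parameters).** Fix $r\ge0$ and an *$r$-log-Lipschitz* function $\operatorname{lip}:[0,\infty)\to[0,\infty)$. That is, $\operatorname{lip}$ is non-decreasing, and $\operatorname{lip}(by)\le b^r\operatorname{lip}(y)$ for all $b\ge1$ and $y\ge0$. Let $t\ge1$ bound the time to evaluate it.

Constants in $O(\cdot)$ may depend on $r$. Appendix E explains why the source paper's statements need both this convention and this reading of $\operatorname{lip}$. Its time bounds contain no factor $d$, so we too charge unit time for an operation on vectors.

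**Definition 2.2 (query).** A *query* $Q=(C,w)$ consists of $k$ centers $C\subset\mathbb R^d$ and weights $w:C\to[0,\infty)$. For a given query, put
$$g_c(p):=w(c)\|c-p\|,\qquad g(p):=\min_{c\in C}g_c(p),\qquad f(p):=\operatorname{lip}(g(p)).$$

Since $\operatorname{lip}$ is non-decreasing, $f(p)=\min_c\operatorname{lip}(g_c(p))$, which is the cost $D(Q,p)$ of the source paper. The triangle inequality and Definition 2.1 give, for $b\ge1$,
$$|g_c(p)-g_c(p')|\le w(c)\|p-p'\|\le g_c(p)+g_c(p'),\tag{1}$$
$$g(p')\le b\,g(p)\ \Longrightarrow\ f(p')\le b^rf(p).\tag{2}$$

**Definition 2.3 (dimension).** A *range* is a set $\{p: g(p)\le\tau\}$, for some query and some $\tau\ge0$. Let $d^*$ be the least positive integer such that the ranges cut at most $|S|^{d^*}$ subsets out of each finite $S\subset\mathbb R^d$ with $|S|\ge2$.

**Definition 2.4 (loss and coreset).** A *segment* is a map $\ell(x)=u+vx$ on $[0,1]$, where $u,v\in\mathbb R^d$. For a finite set $L$ of segments, let
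$$\operatorname{loss}(L,Q):=\sum_{\ell\in L}\int_0^1f(\ell(x))\,dx.$$
A weighted set $(P,\omega)$ is an *$(\epsilon,k)$-coreset* of $L$ if every query $Q$ satisfies
$$\Big|\sum_{p\in P}\omega(p)f(p)-\operatorname{loss}(L,Q)\Big|\le\epsilon\operatorname{loss}(L,Q).$$

For a suitable $k'\in(k+1)^{O(k)}$, abbreviate
$$\operatorname{size}(m):=\frac{k'\log^2m}{\epsilon^2}\Big(d^*+\log\frac1\delta\Big),$$
$$\operatorname{time}(m):=mtk'+tk'\log m\cdot\log^2\frac{\log m}{\delta}+\operatorname{size}(m)\log m.$$

The compression theorem below is due to Feldman & Schulman (2012). It is proved in Appendix D.

**Theorem 2.5.** *There is an algorithm* CORE-SET$(X,k,\epsilon,\delta)$ *that, given a collection $X$ of $M\ge2$ points and $\epsilon,\delta\in(0,1/10]$, returns a weighted set $(P,\omega)$ of size $O(\operatorname{size}(M))$ in time $O(\operatorname{time}(M))$. With probability at least $1-\delta$, every query satisfies*
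$$\Big|\sum_{p\in P}\omega(p)f(p)-\sum_{p\in X}f(p)\Big|\le\epsilon\sum_{p\in X}f(p).$$

### 2.2 Algorithms

Both algorithms in this section are those of the source paper.

> **Algorithm 1:** SEG-CORESET$(\ell,k,\epsilon)$
>
> 1. $N:=\lceil4k(20k)^{r+1}/\epsilon\rceil$.
> 2. Return the points $\ell(i/N)$, for $i=0,\dots,N$, each with weight $1/N$.

The next lemma is proved in Appendix B.

**Lemma 2.6.** *For every segment $\ell$, query, and integer $N\ge1$,*
$$\Big|\frac1N\sum_{i=0}^Nf(\ell(i/N))-\int_0^1f(\ell(x))\,dx\Big|\le\frac{2(k+1)(4k+1)^r}{N}\int_0^1f(\ell(x))\,dx.$$
*In particular, Algorithm 1 returns an $(\epsilon,k)$-coreset of $\{\ell\}$.*

> **Algorithm 2:** CORESET$(L,k,\epsilon,\delta)$
>
> 1. Let $X$ collect the points of SEG-CORESET$(\ell,k,\epsilon/2)$ over all $\ell\in L$. Their common weight is $1/N$, where $N=\lceil8k(20k)^{r+1}/\epsilon\rceil$.
> 2. $(P,\omega'):=$ CORE-SET$(X,k,\epsilon/4,\delta)$.
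> 3. Return $(P,\omega)$, where $\omega:=\omega'/N$.

Line 2 may use any routine with the guarantees of Theorem 2.5, such as the original one or Algorithm 3 below. The main theorem is proved in Appendix C.

**Theorem 2.7 (Theorem 2.9 of the source paper).** *Let $L$ consist of $n\ge1$ segments, let $\epsilon,\delta\in(0,1/10]$, and put $m:=8kn(20k)^{r+1}/\epsilon$. The output $(P,\omega)$ of Algorithm 2 has the following properties.*

*(i) It is an $(\epsilon,k)$-coreset of $L$ with probability at least $1-\delta$.*

*(ii) It has $O(\operatorname{size}(m))$ points.*

*(iii) It is computed in time $O(\operatorname{time}(m))$.*

## 3 DISCUSSION

**The earlier proof.** The only earlier proof we know is in Appendices C–G of the source paper; the outline in Denisov et al. (2026) lists the same steps. It bounds discrete sensitivities through power sums and a case analysis, transfers the bounds to segments by orthogonal projection, and passes to a limit. It then counts monotone pieces using a weighted Voronoi diagram and adapts a lemma of Rosman et al. (2014). We keep its plan of comparing the maximum cost with the mean, but need none of these steps. Lemma 2.6 also lowers the sufficient grid size from $O(k^{r+2}/\epsilon)$ to $O(k^{r+1}/\epsilon)$.

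**Discrete integrals.** Bounding an integration error by the error on intervals is the classical idea behind Koksma's inequality; see Kuipers & Niederreiter (1974). Feldman & Langberg (2011) pass from approximating level sets to approximating sums in the coreset setting. Har-Peled (2006) studies coresets for sums of functions over points on a line.

**Feldman & Schulman (2012).** The nested dense balls, the pigeonhole argument on them, and the peeling in Appendix D come from this work. See also the "onion sampling" of Jubran et al. (2020). Those works convert the layers into sensitivity bounds and invoke a general importance-sampling theorem. We instead sample uniformly inside each part, as Chen (2009) does for unweighted centers. Inequality (6) then makes Hoeffding's inequality sufficient.

## REFERENCES

Anonymous. Real-time computer vision on low-end boards via clustering motion vectors. Manuscript under double-blind review.

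M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39(3):923–947, 2009.

D. Denisov, S. Dolev, D. Feldman, and M. Segal. Linear time small coresets for k-mean clustering of segments with applications. In *WALCOM*, 2026. arXiv:2511.12564.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *SODA*, pp. 1343–1354, 2012.

S. Har-Peled. Coresets for discrete integration and clustering. In *FSTTCS*, pp. 33–44, 2006.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

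I. Jubran, M. Tukan, A. Maalouf, and D. Feldman. Sets clustering. In *ICML*, 2020. arXiv:2003.04135.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, and D. Rus. Coresets for k-segmentation of streaming data. In *NIPS*, 2014.

# APPENDIX

## A CONCLUSION

Both stages of the construction are analyzed through one identity. For a finite measure $\mu$ and a measurable $f\ge0$,
$$\int f\,d\mu=\int_0^\infty\mu\{f>s\}\,ds.\tag{3}$$
It is therefore enough to bound the error on each level set $\{f>s\}$. We have not tried to optimize the dependence on $k$ in either stage.

## B ANALYSIS OF ALGORITHM 1

*Proof of Lemma 2.6.* Let $\ell(x)=u+vx$, and write $g_c(x),g(x),f(x)$ for the values at $\ell(x)$.

**The maximum.** Fix $z\in[0,1]$ and put $\tau:=g(z)/(4k+1)$. If $x,y\in[0,1]$ satisfy $g_c(x),g_c(y)<\tau$, then (1) gives
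$$w(c)\|v\|\ge g_c(z)-g_c(x)>4k\tau\qquad\text{and}\qquad w(c)\|v\|\,|x-y|<2\tau,$$
so $|x-y|<1/(2k)$. Hence $\{g<\tau\}=\bigcup_c\{g_c<\tau\}$ has measure at most $1/2$. At every other $x$, (2) gives $f(z)\le(4k+1)^rf(x)$. Integrating over these $x$ and taking the supremum over $z$ yields
$$\sup f\le2(4k+1)^r\int_0^1f(x)\,dx.\tag{4}$$

**The level sets.** Each set $\{x:\operatorname{lip}(g_c(x))\le s\}$ is an interval, because $g_c$ is convex and $\operatorname{lip}$ is non-decreasing. The complement of their union in $[0,1]$ is $\{f>s\}$, which therefore consists of at most $k+1$ disjoint intervals. An interval of length $\lambda$ in $[0,1]$ contains between $N\lambda-1$ and $N\lambda+1$ of the points $i/N$. So the grid weight of $\{f>s\}$ differs from its length by at most $(k+1)/N$, and both vanish for $s\ge\sup f$. By (3), the error in the lemma is at most $(k+1)\sup f/N$. Now apply (4).

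The claim about Algorithm 1 follows from $2(k+1)(4k+1)^r\le4k(20k)^{r+1}$. ∎

## C ANALYSIS OF ALGORITHM 2

*Proof of Theorem 2.7.* For a query $Q$, put $I:=\operatorname{loss}(L,Q)$ and $G:=\frac1N\sum_{p\in X}f(p)$. Summing Lemma 2.6 over the segments gives $|G-I|\le\epsilon I/2$. By Theorem 2.5, with probability at least $1-\delta$, every query then satisfies
$$\Big|\sum_{p\in P}\omega(p)f(p)-I\Big|\le\frac\epsilon4G+\frac\epsilon2I\le\Big(\frac\epsilon4\Big(1+\frac\epsilon2\Big)+\frac\epsilon2\Big)I\le\epsilon I.$$
This is (i). The collection $X$ has $n(N+1)\le2m$ points and is built in time $O(m)$, so Theorem 2.5 also gives (ii) and (iii). ∎

## D ANALYSIS OF ALGORITHM 3: CORESET FOR POINTS

This appendix proves Theorem 2.5. Put
$$K:=(4k)^k,\qquad J:=\lceil K\ln M\rceil,\qquad\gamma:=\frac{\delta}{(k+1)J},\qquad\eta:=\frac{\epsilon}{2\cdot5^rK}.$$

A *sample* from $A$ is a list $R$ of independent uniform draws. Its *error* on $B\subseteq A$ is
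$$\left|\frac{|R\cap B|}{|R|}-\frac{|B|}{|A|}\right|.$$
By Hoeffding (1963), this exceeds $\alpha$ with probability at most $2e^{-2\alpha^2|R|}$. So, with probability at least $1-\gamma$, a sample of size
$$q(\alpha,F):=\Big\lceil\frac{\ln(2F/\gamma)}{2\alpha^2}\Big\rceil$$
has error at most $\alpha$ on each of $F$ prescribed subsets. Let $q_1:=q(1/(8k),M^2+1)$ and $q_2:=q(\eta,M^{d^*})$.

> **Algorithm 3:** CORE-SET$(X,k,\epsilon,\delta)$
>
> Start with $Y:=X$, and repeat the following round until $Y$ is empty.
>
> 1. Set $A_0:=Y$.
> 2. For $i=0,\dots,k-1$, draw a sample $R$ of size $q_1$ from $A_i$. Find a smallest closed ball that is centered at a point of $R$ and contains at least a $3/(8k)$ fraction of $R$. Let $A_{i+1}$ be the part of $A_i$ in this ball.
> 3. Call $Z:=A_k$ the *layer* of this round. If $|Z|<|Y|/K$, abort and return the empty set.
> 4. Add to the output a sample of size $q_2$ from $Z$, giving each draw weight $|Z|/q_2$. Set $Y:=Y\setminus Z$.

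*Proof of Theorem 2.5.*

**Size and time.** Each completed round removes at least a $1/K$ fraction of $Y$. So there are at most $J$ rounds, and the sizes of $Y$ sum to at most $KM$. The output has at most
$$Jq_2\le25^r(k+1)^{O(k)}\,\frac{\log M}{\epsilon^2}\Big(d^*\log M+\log\frac1\delta\Big)=O(\operatorname{size}(M))$$
points. Each ball is found in time $O(q_1^2)$, by linear-time selection (Blum et al., 1973) among the distances from each sample point. The total time is thus $O(kKM+kJq_1^2+Jq_2)$. Since $q_1\le(k+1)^{O(1)}\log(M/\delta)$, the middle term is $O(k'\log^3M+k'\log M\log^2(1/\delta))$. Hence the total is $O(\operatorname{time}(M))$.

**The good event.** We prescribe the following subsets for the samples.

- In Line 2, take the at most $M^2$ subsets of $A_i$ cut out by closed balls centered in $A_i$. Add one set $B^*$ of least diameter among the subsets of $A_i$ with at least $|A_i|/(2k)$ points.
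- In Line 4, take the at most $M^{d^*}$ subsets of $Z$ cut out by ranges.

At most $(k+1)J$ samples are drawn, and each misses its error bound with probability at most $\gamma$, conditionally on the past. So all meet their bounds with probability at least $1-\delta$. Assume from now on that they do.

In Line 2, at least a $3/(8k)$ fraction of $R$ then lies in $B^*$. The ball of radius $\operatorname{diam}B^*$ around one of these points is a candidate, so the chosen radius is at most $\operatorname{diam}B^*$. Therefore
$$\operatorname{diam}A_{i+1}\le2\operatorname{diam}B\quad\text{for every }B\subseteq A_i\text{ with }|B|\ge\frac{|A_i|}{2k}.\tag{5}$$
Also $|A_{i+1}|/|A_i|\ge\frac3{8k}-\frac1{8k}=\frac1{4k}$, so the algorithm does not abort.

**One layer.** Fix a query, a round, and $z\in Z$. We claim that *at least $|Z|/2$ points $p\in A_0$ satisfy $g(p)\ge\tau:=g(z)/5$.*

Suppose not. Then $g<\tau$ on more than half of each of $A_0,\dots,A_k$. So for each $i$ there is a center $c_i$ such that $B_i:=\{p\in A_i:g_{c_i}(p)<\tau\}$ has at least $|A_i|/(2k)$ points. Two of these $k+1$ centers coincide, say $c_i=c_j=c$ with $i<j$. Pick $p\in B_j$. Both $p$ and $z$ lie in $A_{i+1}$, so (1) and (5) give
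$$g(z)\le g_c(p)+w(c)\operatorname{diam}A_{i+1}<\tau+2w(c)\operatorname{diam}B_i\le5\tau.$$
This contradicts the definition of $\tau$ and proves the claim.

**The level sets.** Fix a query and $s\ge0$, and let $H:=\{f>s\}$. A layer that misses $H$ contributes no output weight to $H$. For any other layer $Z$, the set $Z\setminus H$ is either empty or cut out by the range $\{g\le\max_{Z\setminus H}g\}$. So the sample from $Z$ estimates $|Z\cap H|$ to within $\eta|Z|$.

Let $Z$ be the first layer that meets $H$, and let $A_0$ be the set with which its round began. All layers that meet $H$ are disjoint subsets of $A_0$. Writing $\omega(H)$ for the output weight in $H$, we get
$$\big|\omega(H)-|X\cap H|\big|\le\eta|A_0|\le\eta K|Z|\le2\eta K\,\big|\{p\in X:5^rf(p)>s\}\big|.\tag{6}$$
The last step applies the claim and (2) to a point $z\in Z\cap H$. If no layer meets $H$, the left side is zero, so the final bound in (6) still holds.

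Integrating (6) over $s$ and using (3) gives
$$\Big|\sum_{p\in P}\omega(p)f(p)-\sum_{p\in X}f(p)\Big|\le2\eta K\,5^r\sum_{p\in X}f(p)=\epsilon\sum_{p\in X}f(p).\qquad∎$$

## E ON THE CONVENTIONS

These two remarks are not used in the proof. They show that the conventions of Section 2.1 are forced.

**The function lip.** The source paper introduces $\operatorname{lip}$ as $r$-log-Lipschitz and uses it as such in its proofs. Read literally, however, its Definition 2.3 allows $\operatorname{lip}(y)=\tilde f(|y-a|)$, where $\tilde f$ is $r$-log-Lipschitz. For $a\le0$ this function satisfies our Definition 2.1. For $a>0$ the construction can fail.

To see this, take $\operatorname{lip}(y)=|y-1|^3$, $\ell(x)=(x,0)$ and $x_j=(j/k)^7$. Use the centers $(x_j,x_j/h)$ with weights $h/x_j$, for $j=1,\dots,k$. As $h\to0^+$, the function $(2/h^2)^3f(\ell(x))$ tends uniformly to
$$\varphi(x):=\min_{1\le j\le k}(1-x/x_j)^6.$$
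The interval $[x_{j-1},x_j]$ has length at most $7x_j/j$, and $\varphi\le(7/j)^6$ on it. Hence $\int_0^1\varphi\le7^7k^{-6}$. Yet the grid point $0$ alone contributes $\varphi(0)/N=\Omega(k^{-5})$ for fixed $\epsilon$. So the grid, and any accurate compression of it, overestimates the loss by a factor that is unbounded in $k$.

**Dependence on $r$.** Algorithm 3 has a factor $25^r$ in its constants. No routine that returns a weighted subset of its input can satisfy Theorem 2.5 with constants independent of $r$.

Take $k=1$, $\operatorname{lip}(y)=y^r$, and $M=2^{\Theta(d)}$ unit vectors at pairwise distance at least $1$. The center $0$, with weight $1$, forces the total output weight to be at most $(1+\epsilon)M$. If an input point $p$ is omitted, then the center $-p$, with weight $1$, has true cost at least $2^r$ and estimated cost at most $(1+\epsilon)M3^{r/2}$. When $r$ is a large multiple of $\log M$, all $M$ points must therefore be kept, although $d^*=O(\log M)$.
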